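# Robust Mean Square Stability of Open Quantum Stochastic Systems: A Short Proof by Comparison with the Nominal Oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Sichani, Vladimirov and Petersen on stable open quantum harmonic oscillators which are linearly coupled to vacuum fields and have a perturbed Hamiltonian. The theorem states that mean square stability persists if the perturbation of the drift obeys a quadratic operator bound whose coefficients satisfy a linear matrix inequality. As in the original, the dynamics are taken to exist with finite second moments. We subtract the response of the nominal oscillator to the same fields. The noise cancels, and what remains is an ordinary differential equation in a Hilbert space, to which the triangle and Cauchy–Schwarz inequalities apply. The quantum Itô product rule and the equations for second moments are not needed. The argument also bounds the distance between the perturbed and nominal trajectories uniformly in time.

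**Index Terms:** open quantum stochastic system, Hamiltonian perturbation, mean square stability, nominal response.

## I. INTRODUCTION

Linear models of open quantum systems leave out the anharmonic part of the energy. Weyl quantization [1] describes that part as a superposition of harmonics of the system variables. Its effect on the dynamics is an extra drift term in a quantum stochastic differential equation (QSDE) [2], [3], and one would like to know when the second moments stay bounded in spite of this term.

The usual approach is through quantum dissipativity [4], which was applied to uncertain Hamiltonians in [5]. Sichani, Vladimirov and Petersen [6, Theorem 1] obtained a criterion for Weyl quantized perturbations in terms of a linear matrix inequality (LMI). Their proof applies the quantum Itô product rule to all pairwise products of the system variables and averages the result to get an equation for the second moments. It then completes a square in an ordering of operator matrices and derives a dissipation inequality. We know of no other proof of that theorem. Later work on the model [7] studies invariant states by infinitesimal perturbation analysis.

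In the present paper, we prove the same theorem without differentiating any product of operators. Since the coupling is linear, the perturbed and nominal systems receive identical additive noise, so their difference obeys a noise-free equation. The only probabilistic fact we need is the vacuum covariance of the fields, which shows that the nominal response is bounded. The rest is a single estimate for the norm of a curve in a Hilbert space.

The ingredients are known. Subtracting the linear response is a standard device for classical stochastic equations with additive noise [8], and Maassen [9] solved an anharmonic quantum Langevin equation as a perturbation of the harmonic one. The triangle inequality for root mean square norms of quantum signals is used in the small gain analysis of [10]. Our final estimate is of the input-to-state type [11]. The hypotheses and the quadratic weight are those of [6]. Our contribution is to show that these elementary tools suffice for the theorem, with no additional stability margin.

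Section II fixes notation, and Sections III and IV describe the system and its uncertainty. Sections V and VI contain the whole proof. Section VII gives an example, and Section VIII concludes.

## II. NOTATION

Vectors are columns, and transposition does not act on operator-valued entries. The symbols $(\cdot)^*$ and $(\cdot)^\dagger$ denote the conjugate transpose of a complex matrix and the adjoint of an operator, and $|\cdot|$ is the Euclidean norm. For matrices of operators, $K\preccurlyeq L$ means that $u^*(L-K)u$ is a positive semi-definite operator for every complex vector $u$, as in [6]. The expectation in a state $\rho$ is $\mathbf E\xi:=\mathrm{Tr}(\rho\xi)$, and $\mu^+:=\max(\mu,0)$.

## III. OPEN QUANTUM STOCHASTIC SYSTEMS

Let $X$ be a vector of $n$ self-adjoint system variables with $[X,X^{\mathrm T}]=2i\Theta$, where $\Theta$ is real, antisymmetric and nonsingular. Let $W$ be a vector of $m$ quantum Wiener processes. The state $\rho$ is the product of an initial system state and the field vacuum, so that $W$ has zero mean and

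$$
\mathbf E\big(W(s)W(t)^{\mathrm T}\big)=\min(s,t)\,(I_m+iJ) \tag{1}
$$

with a real antisymmetric matrix $J$. For the Hamiltonian $\frac12X^{\mathrm T}RX+H_1$ and coupling operators $MX$, where $R=R^{\mathrm T}$ and $M$ are real, the QSDE is

$$
\mathrm dX=(AX+Z)\,\mathrm dt+B\,\mathrm dW,\qquad Z:=i[H_1,X], \tag{2}
$$

with $B:=2\Theta M^{\mathrm T}$ and $A:=2\Theta R-\frac12BJB^{\mathrm T}\Theta^{-1}$.

As in [6], the existence of the dynamics and of their second moments is presupposed. Precisely, $X(0)$ has finite second moments, the drift is locally integrable in the mean square norm of Section V, and (2) holds in integral form in that norm.

Following [5, Definition 1], the system is *mean square stable* if there are constants $c_1,c_2>0$ and $c_3\geqslant0$, independent of the initial system state, such that

$$
\mathbf E\big(X(t)^{\mathrm T}X(t)\big)\leqslant c_1\mathrm e^{-c_2t}\,\mathbf E\big(X(0)^{\mathrm T}X(0)\big)+c_3,\qquad t\geqslant0. \tag{3}
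$$

## IV. PERTURBATION OF HAMILTONIAN

The perturbation has the Weyl form

$$
H_1=\int_{\mathbb R^n}h(\lambda)\,\mathrm e^{i\lambda^{\mathrm T}X}\,\mathrm d\lambda,\qquad h(-\lambda)=\overline{h(\lambda)}, \tag{4}
$$

where $h$ may be a generalized function. Its size is restricted by

$$
ZZ^{\mathrm T}\preccurlyeq\mu_1\sum_{k=1}^d\Gamma_kXX^{\mathrm T}\Gamma_k^{\mathrm T}+\mu_0I_n, \tag{5}
$$

with real $(n\times n)$-matrices $\Gamma_k$. The evolution is a unitary conjugation, so (5) holds at all times if it holds initially. The associated LMI for a real symmetric matrix $\Pi$ is

$$
A^{\mathrm T}\Pi+\Pi A+\mu_1\Pi+\sum_{k=1}^d\Gamma_k^{\mathrm T}\Pi\Gamma_k\preccurlyeq-\gamma\Pi. \tag{6}
$$

The two sets introduced in [6] are

$$
\begin{aligned}
\mathcal P&:=\{(\mu_1,\Gamma_1,\dots,\Gamma_d):\ d\geqslant1,\ \mu_1>0,\ \text{(6) holds for some }\Pi\succ0,\ \gamma>0\},\\
\mathcal U&:=\{H_1\text{ in (4)}:\ \text{(5) holds for some }(\mu_1,\Gamma_1,\dots,\Gamma_d)\in\mathcal P,\ \mu_0\in\mathbb R\}.
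\end{aligned}
$$

## V. WEIGHTED MEAN SQUARE NORM

Given $\Pi=(\pi_{jk})\succ0$, let $\mathcal H$ be the real Hilbert space of columns of $n$ Hilbert–Schmidt operators, with the inner product

$$
\langle\xi,\eta\rangle:=\sum_{j,k=1}^n\pi_{jk}\,\mathrm{Re}\,\mathrm{Tr}(\xi_j^\dagger\eta_k).
$$

Different weights give equivalent norms. A vector of observables such as $X$ is identified with $X\rho^{1/2}\in\mathcal H$, so that $\|X\|^2=\mathbf E(X^{\mathrm T}\Pi X)$. In terms of the bounded seminorm

$$
p(\xi):=\Big(\mu_1\sum_{k=1}^d\|\Gamma_k\xi\|^2\Big)^{1/2},
$$

the two hypotheses become scalar inequalities.

**Lemma 1.** *Suppose (5) and (6) hold with $\mu_1>0$ and $\Pi\succ0$. Then*

$$
\|Z\|^2\leqslant p(X)^2+\mu_0\mathrm{Tr}\,\Pi, \tag{7}
$$

*and, for every $\xi\in\mathcal H$,*

$$
2\langle\xi,A\xi\rangle+2\|\xi\|\,p(\xi)\ \leqslant\ 2\langle\xi,A\xi\rangle+\mu_1\|\xi\|^2+\frac{p(\xi)^2}{\mu_1}\ \leqslant\ -\gamma\|\xi\|^2. \tag{8}
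$$

*Proof.* Evaluate (5) on each column $u$ of $\Pi^{1/2}$, take expectations and add. Since $\sum uu^{\mathrm T}=\Pi$, this gives (7). The first inequality in (8) is that between the geometric and arithmetic means. The second is the trace of (6) against the Gram matrix $\big(\mathrm{Re}\,\mathrm{Tr}(\xi_j^\dagger\xi_k)\big)_{j,k}\succcurlyeq0$. ∎

## VI. MEAN SQUARE STABILITY

Consider the nominal response to the fields,

$$
N(t):=\int_0^t\mathrm e^{(t-s)A}B\,\mathrm dW(s),
$$

which solves $\mathrm dN=AN\,\mathrm dt+B\,\mathrm dW$ with $N(0)=0$. Its integrand is a real deterministic matrix, so the covariance (1) gives, for a Hurwitz matrix $A$,

$$
\|N(t)\|^2=\int_0^t\mathrm{Tr}\big(B^{\mathrm T}\mathrm e^{sA^{\mathrm T}}\Pi\,\mathrm e^{sA}B\big)\,\mathrm ds\leqslant\nu^2, \tag{9}
$$

where $\nu^2<\infty$ is the same integral over $[0,\infty)$. The following is [6, Theorem 1], with the estimate (10) added.

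**Theorem 1.** *In the setting of Section III, suppose $A$ is Hurwitz. Then $\mathcal P$ is nonempty, and the system (2) is mean square stable for every $H_1\in\mathcal U$. Moreover, with the parameters from (5) and (6),*

$$
\|X(t)-N(t)\|\leqslant\mathrm e^{-\gamma t/2}\|X(0)\|+\frac{2\kappa}{\gamma},
\qquad
\kappa:=\sup_{s\geqslant0}p(N(s))+\sqrt{\mu_0^+\mathrm{Tr}\,\Pi}<\infty. \tag{10}
$$

*Proof.* The solution $\Pi\succ0$ of $A^{\mathrm T}\Pi+\Pi A=-I_n$ satisfies (6) with $d=1$, $\Gamma_1=0$ and $\mu_1=\gamma=1/(2\lambda_{\max}(\Pi))$. Hence $\mathcal P$ is nonempty.

Now let $H_1\in\mathcal U$, and take any parameters for which (5) and (6) hold with $\mu_1,\gamma>0$ and $\Pi\succ0$. The constant $\kappa$ is finite by (9). The noise cancels in $D:=X-N$, so $D$ is a locally absolutely continuous curve in $\mathcal H$ with

$$
\dot D=AD+Z,\qquad D(0)=X(0).
$$

By (7) and the triangle inequality for $p$, we have $\|Z\|\leqslant p(D)+\kappa$. The Cauchy–Schwarz inequality and (8) then give, for almost all $t$,

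$$
\|D\|\frac{\mathrm d}{\mathrm dt}\|D\|=\langle D,AD+Z\rangle
\leqslant\langle D,AD\rangle+\|D\|\big(p(D)+\kappa\big)
\leqslant\|D\|\Big(\kappa-\frac\gamma2\|D\|\Big).
$$

Thus $\frac{\mathrm d}{\mathrm dt}\|D\|\leqslant\kappa-\frac\gamma2\|D\|$ almost everywhere. This includes the zeros of $D$, which are minima of $\|D\|$. Integration yields (10), and so

$$
\|X(t)\|\leqslant\mathrm e^{-\gamma t/2}\|X(0)\|+\nu+\frac{2\kappa}\gamma .
$$

Squaring gives (3) with $c_1=2\lambda_{\max}(\Pi)/\lambda_{\min}(\Pi)$, $c_2=\gamma$ and $c_3=2(\nu+2\kappa/\gamma)^2/\lambda_{\min}(\Pi)$. ∎

Note that the decay rate $\gamma$ is the same as in [6]. Also, the vacuum and the product form of $\rho$ entered only through the boundedness of $N$. The proof therefore applies to any state in which (2) holds in mean square and the nominal response is bounded.

**Remark 1.** The explicit limit bound in [6, Lemma 5] is not part of the theorem, but it also follows from Lemma 1, by the usual orthogonality of future increments. Let $V:=\|X\|^2$ and $b:=\mathrm{Tr}(B^{\mathrm T}\Pi B)$. For a fixed $T$ and $t\leqslant T$, put $Y(t):=X(t)+B(W(T)-W(t))$, so that $\dot Y=AX+Z$.

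The increment $W(T)-W(t)$ has zero mean and acts on the future factor of the Fock space, on which $X(t)$ and $Z(t)$ act trivially. Since the vacuum factorizes, $B(W(T)-W(t))$ is orthogonal to $X(t)$ and $AX(t)+Z(t)$. Hence $\|Y\|^2=V+b(T-t)$, and (7) and (8) give, almost everywhere,

$$
\dot V-b=2\langle X,AX+Z\rangle\leqslant2\langle X,AX\rangle+\mu_1V+\frac{\|Z\|^2}{\mu_1}\leqslant-\gamma V+\frac{\mu_0}{\mu_1}\mathrm{Tr}\,\Pi .
$$

Therefore $\limsup_{t\to\infty}V\leqslant\gamma^{-1}\big(b+\frac{\mu_0}{\mu_1}\mathrm{Tr}\,\Pi\big)$, which is the bound in [6].

## VII. ILLUSTRATIVE EXAMPLE

**Example 1.** Let $A$ be Hurwitz, and let $H_1=\sum_{k=1}^{\ell}r_k\cos(\lambda_k^{\mathrm T}X+\phi_k)$ with $r_k>0$, as in [6, Example 2]. The commutation relations give $[\mathrm e^{i\lambda^{\mathrm T}X},X]=2\Theta\lambda\,\mathrm e^{i\lambda^{\mathrm T}X}$, whence

$$
Z=-2\sum_{k=1}^{\ell}r_k\Theta\lambda_k\sin(\lambda_k^{\mathrm T}X+\phi_k).
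$$

For every $u\in\mathbb C^n$, the operator $u^*Z$ has norm at most $c|u|$, where $c:=2\sum_kr_k|\Theta\lambda_k|$. Thus (5) holds with $d=1$, $\Gamma_1=0$ and $\mu_0=c^2$. With $\Pi$, $\mu_1$ and $\gamma$ from the first paragraph of the proof of Theorem 1, it follows that $H_1\in\mathcal U$, whatever the amplitudes and frequencies. In this case $p=0$, and (10) gives

$$
\limsup_{t\to\infty}\|X(t)-N(t)\|\leqslant4c\,\lambda_{\max}(\Pi)\sqrt{\mathrm{Tr}\,\Pi}.
$$

The asymptotic deviation from the nominal trajectory is therefore at most linear in the amplitudes.

## VIII. CONCLUSION

We have proved the robust mean square stability theorem of [6] under its original hypotheses by subtracting the nominal response. This replaces the quantum Itô product rule and the moment equations with one norm estimate for an ordinary differential equation, and it also compares the perturbed and nominal trajectories. The cancellation of the noise relies on the linear coupling, so the argument does not cover perturbations which make the diffusion coefficient depend on the system variables.
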